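# An Exact Theory Of Overfitting In Higher-order Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum-likelihood training of a Boltzmann machine with all $p$-body couplings among $N$ binary spins, when the number of observed spins is a fixed multiple $\rho$ of the number of couplings. The data come from a $p$-spin glass anywhere in its high-temperature phase $\beta<\beta_c$. For every $p\ge4$, and for $p=3$ with uniform data, we prove a sharp transition at $\rho_c=1/(\beta_c^2-\beta^2)$, where $\beta_c$ is also the detection threshold of tensor PCA. Above $\rho_c$, the trained couplings equal a rescaled Hebb rule at every training time, and the model does not memorize. Below $\rho_c$, training puts a positive probability on configurations macroscopically correlated with individual training samples. We obtain the learning curves in closed form, an exact relation between train and test likelihood, and a stopping rule that uses only the training set and attains the Bayes-optimal reconstruction error.

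## 1. Introduction

For linear regression, overfitting is understood quantitatively. Learning curves are known along the whole training trajectory (Advani et al., 2020), and generalized cross-validation (GCV) recovers the test error from the training error (Golub et al., 1979).

Generative models raise a further question, since they may reproduce their training samples. Yang & E (2020) bounded the error of early-stopped energy-based models (EBMs) and showed that long training ends in memorization or divergence. For diffusion models, the corresponding timescales were studied by Bonnaire et al. (2025) and Latourelle-Vigeant et al. (2026). Those two analyses concern a quadratic loss, whereas the likelihood of an EBM contains a partition function.

Catania et al. (2025) solved the likelihood dynamics of the Gaussian EBM with random matrix theory. They found an analogue of GCV and treated the pairwise Boltzmann machine approximately. They left open how the theory extends to models that use higher-order correlations, and how to stop training without knowing the ground truth. Other high-dimensional analyses also concern pairwise models, through local estimators (Berg, 2016; Bachschmid-Romano & Opper, 2017) or spherical spins (Tulinski et al., 2026). For higher-order Boltzmann machines (Sejnowski, 1986), sample complexity bounds are available (Klivans & Meka, 2017). There is also a large literature on dense associative memories, whose couplings are *prescribed* by the Hebb rule (Gardner, 1987; Bovier & Niederhauser, 2001; Krotov & Hopfield, 2016; Lucas & Krotov, 2026). We know of no exact asymptotics for their likelihood training.

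This work provides them, at the sample size where signal and sampling noise are comparable. The result differs from the pairwise case in two ways. First, the random-matrix corrections disappear, and likelihood ascent itself produces the Hebb rule. Second, this behavior ends at a sharp memorization transition. Each training sample is a rank-one spike hidden in the empirical moment tensor. The machine memorizes exactly when a spike of that strength would be detectable in Gaussian noise.

## 2. Higher-order Boltzmann Machine

Let $u$ be the uniform law on $\{\pm1\}^N$, and let $R(x,y)=x\cdot y/N$ be the overlap. Put $P=\binom Np$ and $\chi(x)=(\prod_{i\in S}x_i)_{|S|=p}\in\mathbb R^P$. The model with couplings $J\in\mathbb R^P$ is
$$\mu_J(x)=u(x)\,e^{J\cdot\chi(x)-\Phi(J)},\qquad \Phi(J)=\log\mathbb E_u e^{J\cdot\chi}.$$
For a law $\nu$ we write $\tau(\nu)=\mathbb E_\nu\chi$ and $D(\nu)=\mathrm{KL}(\nu\|u)$. Throughout, $W$ and $W'$ are independent $\mathcal N(0,\frac NP I_P)$ vectors.

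**Inference problem.** The true couplings $J^*$ have the law of $\beta W$. Given $J^*$, we draw $x^1,\dots,x^M$ independently from $\mu^*=\mu_{J^*}$. Set $\tau^*=\tau(\mu^*)$ and $\hat\tau=M^{-1}\sum_n\chi(x^n)$. The vector $\hat\tau$ is the Hebb rule. We let $N\to\infty$ with
$$MN/P\to\rho\in(0,\infty),\qquad \gamma=1/\rho,\qquad a=\sqrt{\beta^2+\gamma}.$$
The quantities of interest are
$$LL_{\rm train}=\frac{J\cdot\hat\tau-\Phi(J)}N,\qquad LL_{\rm test}=\frac{J\cdot\tau^*-\Phi(J)}N,\qquad \mathcal E_J=\frac{\|J-J^*\|^2}N,$$
and the memorized mass
$$\mathcal M_\delta(\nu)=\nu\{x:\ \max_n|R(x,x^n)|>\delta\}.$$
The true law satisfies $\mathcal M_\delta(\mu^*)\to0$ for every $\delta>0$ (Appendix B).

**Training dynamics.** We consider the likelihood gradient flow
$$\dot J(t)=\hat\tau-\tau(\mu_{J(t)}),\qquad J(0)=0,$$
and the ridge estimator $J_\lambda$, which maximizes $J\cdot\hat\tau-\Phi(J)-\frac\lambda2\|J\|^2$. To treat them together, put
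$$c=1-e^{-t}\ \text{ for }J(t),\qquad c=1/(1+\lambda)\ \text{ for }J_\lambda .$$

**Thresholds.** The $p$-spin free energy $\phi(b)=\lim N^{-1}\mathbb E\Phi(bW)$ exists and is convex and differentiable (Panchenko, 2013, Ch. 3). Gaussian integration by parts gives $0\le\phi'(b)\le b$ for $b\ge0$. Hence $\phi(b)=b^2/2$ exactly on an interval $[0,\beta_c]$.

In tensor PCA one observes $Y=W+b\frac NP\chi(y)$ with $y\sim u$. Let $\iota(b)=\limsup N^{-1}I(y;Y)$ be the mutual information per spin. Then $\iota(b)<b^2/2$ if and only if $b>\beta_c$ (Lemma A.1). Both $\iota$ and $\beta_c$ can be computed from the formula of Lesieur et al. (2017), which our proofs do not use:
$$\iota(b)=\frac{b^2}2-\max_{0\le m\le1}\Big\{\mathbb E\log\cosh(r+\sqrt r\,g)-\frac r2-\frac{p-1}2b^2m^p\Big\},$$
where $r=pb^2m^{p-1}$ and $g\sim\mathcal N(0,1)$. Finally, set
$$\rho_c=\frac1{\beta_c^2-\beta^2},\qquad \kappa_p=\inf_{0<m\le1}\frac{(1+m)\log(1+m)+(1-m)\log(1-m)}{2m^p}.$$
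One has $\frac12\le\kappa_p\le\beta_c^2\le2\log2$. The condition $\rho>\rho_c$ is the same as $a<\beta_c$.

## 3. Training Dynamics on Synthetic Data

We assume throughout that **either $p\ge4$ and $0\le\beta<\beta_c$, or $p=3$ and $\beta=0$.** Limits are in probability, with $t>0$ or $\lambda>0$ fixed.

**Theorem 1 (Hebbian phase).** *Let $J$ be $J(t)$ or $J_\lambda$. Suppose that $\rho>\rho_c$, or that $ca^2<\kappa_p$. Then*
$$N^{-1}\|J-c\hat\tau\|^2\to0,\qquad \mathcal M_\delta(\mu_J)\to0\quad\text{for every }\delta>0,$$
$$LL_{\rm train}\to ca^2-\frac{c^2a^2}2,\qquad LL_{\rm test}\to c\beta^2-\frac{c^2a^2}2,\qquad \mathcal E_J\to(1-c)^2\beta^2+\frac{c^2}\rho .$$

Above $\rho_c$ this covers every training time and every regularization strength. Below $\rho_c$ it covers an initial stretch of training. The next theorem shows that $\rho_c$ is sharp.

**Theorem 2 (memorization).** *Suppose that $\rho<\rho_c$. Then all $c$ close enough to $1$ satisfy*
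$$ca^2-c^2a^2/2>\iota(a).\tag{1}$$
*Whenever (1) holds, there are $\delta,w>0$ such that, with probability tending to one,*
$$\mathcal M_\delta(\mu_{J_\lambda})\ge w,\qquad\text{respectively}\qquad\int_0^t\mathcal M_\delta(\mu_{J(s)})\,ds\ge w .$$

Condition (1) compares two amounts of information. The left side is the training likelihood predicted by the Hebbian solution. The right side is the information that the moment tensor would carry about one sample if the rest of the tensor were Gaussian noise.

## 4. Protocols to Mitigate Overfitting

**Detecting the phase.** Since $\|\hat\tau\|^2/N\to a^2$, the phase can be identified before training. Memorization occurs when this ratio tends to a limit above $\beta_c^2$, and does not occur when the limit is below $\beta_c^2$.

**Train–test relation.** Under the hypotheses of Theorem 1,
$$LL_{\rm test}=LL_{\rm train}-c\,\frac P{MN}+o(1).$$
This is the counterpart of GCV for higher-order machines. As $c\to1$ it becomes Akaike's correction, although the model has of order $N$ parameters per sample. The nonlinear correction found by Catania et al. (2025) for the Gaussian model does not appear.

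**Early stopping.** Let $\beta>0$. The limits of $LL_{\rm test}$ and $\mathcal E_J$ in Theorem 1 are both optimized at $c=\beta^2/a^2$, that is, at
$$t^*=\log(1+\rho\beta^2),\qquad\lambda^*=1/(\rho\beta^2).$$
In the Gaussian EBM these two criteria give different stopping times. Here they agree.

**Corollary 3.** *Let $\beta>0$, and suppose that $\rho>\rho_c$ or $\beta^2<\kappa_p$. Stopping at $\hat t=\max\{0,\log(M\|\hat\tau\|^2/P)\}$ gives $\mathcal E_J\to\beta^2/(1+\rho\beta^2)$. Every estimator has $\liminf\mathbb E\,\mathcal E_J\ge\beta^2/(1+\rho\beta^2)$.*

## 5. Comparison with a Gaussian Spin Glass

The theorems follow from two estimates. For $T\in\mathbb R^P$ and $v\ge0$, define
$$\Psi_\lambda(T)=\max_J\Big\{J\cdot T-\Phi(J)-\frac\lambda2\|J\|^2\Big\}=\min_\nu\Big\{D(\nu)+\frac{\|T-\tau(\nu)\|^2}{2\lambda}\Big\},\tag{2}$$
$$\psi_\lambda(v)=\max_{b\ge0}\{vb-\phi(b)-\lambda b^2/2\}.$$
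The equality in (2) follows from the Gibbs inequality $\Phi(J)\ge J\cdot\tau(\nu)-D(\nu)$. It is attained at $\nu=\mu_J$ with $T-\tau(\nu)=\lambda J$. The maximizer equals $\nabla\Psi_\lambda(T)$, which is $1/\lambda$-Lipschitz in $T$ and vanishes at $0$. Let $b_\lambda$ be the maximizer in $\psi_\lambda(a)$.

The first estimate says that no couplings fit the data better than the Gaussian spin glass predicts.

**Proposition 4.** *(i) For $v\ge0$ and $\lambda>0$, $\Psi_\lambda(v\hat\tau/a)\le N\psi_\lambda(v)+o_P(N)$.*

*(ii) If $ab_\lambda-\phi(b_\lambda)>\iota(a)$, there is $\varepsilon_0>0$ such that $\Psi_\lambda(\hat\tau)\le N(\psi_\lambda(a)-\varepsilon_0)$ with probability tending to one.*

The second says that only memorization can raise the free energy of the Hebbian couplings $H_b=b\hat\tau/a$ above its Gaussian value. Put
$$\Delta_b(\nu)=H_b\cdot\tau(\nu)-D(\nu)-N\phi(b).$$
Call $b\in(0,a]$ *quiet* if $a<\beta_c$ or $ab<\kappa_p$. A quiet $b$ is smaller than $\beta_c$.

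**Proposition 5.** *Fix $B>0$ and a sufficiently small $\delta>0$. The following hold uniformly over all laws $\nu$, possibly data-dependent, with $\|\tau(\nu)\|\le B\sqrt N$.*

*(i) There is $C$ such that $\Delta_b(\nu)\le CN\mathcal M_\delta(\nu)+o_P(N)$, uniformly in $b\in[0,B]$.*

*(ii) If $b_1\le B$ is quiet, then $\Delta_b(\nu)\le o_P(N)$ uniformly in $b\in[0,b_1]$. Moreover $\Delta_{b_1}(\nu)\le-\varepsilon N\mathcal M_\delta(\nu)+o_P(N)$ for some $\varepsilon>0$.*

Proposition 4 must control all couplings at once. Its proof has two parts. After slight smoothing, the moments of a Gaussian spin glass are linear in the couplings at every temperature (Lemma A.2). The first nonlinear term has squared norm at most of order $N^{2-p/2}$, which is negligible for $p\ge3$ but not for $p=2$. Next, replacing Gaussian noise by actual samples can only lower the optimal likelihood (Lemma C.1). This comparison is one-sided, and memorization is what makes it strict.

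## 6. Discussion

For higher-order Boltzmann machines, the Hebb rule is the outcome of likelihood training whenever $\rho>\rho_c$. In that phase overfitting is a linear variance effect, which can be estimated from the training set and optimally controlled by early stopping. Memorization is a separate phenomenon, and its boundary is the detection threshold of tensor PCA.

Several questions remain open. For $p=3$ and $\beta>0$, our bound on polynomial tails under $\mu^*$ is just too weak. Below $\rho_c$ we bracket the onset time, but we do not determine it or the size of the memorized overlap. We take $N\to\infty$ before $t\to\infty$ or $\lambda\to0$, so we make no claim about the unregularized maximizer at finite $N$. Finally, we assume exact gradients, which may be costly to estimate close to $\beta_c$.

## A. Gaussian reference model

Constants may depend on all fixed parameters. We use Gaussian concentration and the Gaussian Poincaré, bounded-differences and Efron–Stein inequalities (Boucheron et al., 2013). We also use three further results.

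- **Transport** (Talagrand, 1996). A law $\mathbb P$ can be coupled to $\mathbb Q=\mathcal N(0,\sigma^2I)$ with mean squared distance at most $2\sigma^2\mathrm{KL}(\mathbb P\|\mathbb Q)$.
- **Bonami's inequality** (O'Donnell, 2014). If $f$ has degree at most $p$ and $q\ge2$, then $\|f\|_{L^q(u)}\le q^{p/2}\|f\|_{L^2(u)}$.
- **Gaussian channels** (Guo et al., 2005; Payaró & Palomar, 2009). Observe $\sqrt rV$ in standard Gaussian noise, with $V$ bounded, and let $\Gamma$ be the posterior covariance. Then $dI/dr=\frac12\mathbb E\operatorname{Tr}\Gamma$ and $\frac d{dr}\mathbb E\operatorname{Tr}\Gamma=-\mathbb E\|\Gamma\|_F^2$. In particular $\iota$ is continuous.

Write $K(x,y)=\chi(x)\cdot\chi(y)$ and $s(y)=\frac NP\chi(y)$. Newton's identities give
$$NK/P=NR^p+O(1),\qquad N|K|/P\le C(N^{1-p/2}+N|R|^p).\tag{3}$$
Let $\mathbb Q$ be the law of $W$, and let $\mathbb P_b$ be the *planted* law of $Y=W+bs(y)$. The density $d\mathbb P_b/d\mathbb Q$ is $Z=e^{\Phi(bY)-Nb^2/2}$. The posterior of $y$ is $\mu_{bY}$, and $I(y;Y)=Nb^2/2-\mathrm{KL}(\mathbb P_b\|\mathbb Q)$. If $\langle\cdot\rangle$ averages over two independent draws from $\mu_{bY}$, then
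$$\mathbb E_{\mathbb Q}[Z^2\langle F\rangle]=\mathbb E_{u\otimes u}[F\,e^{Nb^2K/P}].\tag{4}$$
*Gauge symmetry* means the invariance of $\mathbb Q$ under $W_S\mapsto\chi_S(z)W_S$, for $z\in\{\pm1\}^N$.

For independent uniform $y^1,\dots,y^k$, define
$$G_k(b,h)=\log\mathbb E_{x\sim u}\exp\Big(bW\cdot\chi(x)+Nh\sum_{j\le k}|R(x,y^j)|^p\Big).$$
Gaussian concentration and bounded differences give
$$\log\mathbb E\,e^{\vartheta(G_k-\mathbb EG_k)}\le C\vartheta^2N.\tag{5}$$
The same bound holds for $\Phi(bY)$ under $\mathbb P_b$, because its law given $y$ does not depend on $y$.

The next lemma is essentially known (Chen, 2019; Chen et al., 2021). We give a short proof, using the planting argument of Achlioptas & Coja-Oghlan (2008).

**Lemma A.1.** *(i) If $b\le\beta_c$, then $\mathrm{KL}(\mathbb P_b\|\mathbb Q)=o(N)$. If $b>\beta_c$, then $\iota(b)<b^2/2$. Also $\kappa_p\le\beta_c^2$.*

*(ii) If $0<b\le\beta_c$ and $0\le h\le\max(b\beta_c,\kappa_p)$, then $\mathbb EG_k(b,h)\le Nb^2/2+o(N)$.*

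*Proof.* (i) Let $b\le\beta_c$. The event $|\log Z|\le\varepsilon N$ has $\mathbb Q$-probability tending to one, so it has $\mathbb P_b$-probability at least $e^{-\varepsilon N}/2$. Concentration under $\mathbb P_b$ gives $\mathbb E_{\mathbb P_b}\log Z\le(\varepsilon+C\sqrt\varepsilon)N$. Let $\varepsilon\to0$.

Conversely, suppose the divergence is $o(N)$ along a subsequence. Since $\Phi$ is $\sqrt P$-Lipschitz, transport gives
$$\mathbb E\Phi(bW)\ge\mathbb E\Phi(bY)-o(N)\ge Nb^2/2-o(N)$$
along it, so $b\le\beta_c$.

The binomial bound gives $\mathbb E_ue^{N\kappa_p|R|^p}\le N+1$. For $b^2\le\kappa_p$, (3) and (4) therefore give $\mathrm{KL}\le\log\mathbb E_{\mathbb Q}Z^2=O(\log N)$.

(ii) For $h\le\kappa_p$, use Jensen's inequality and the same binomial bound. For $h\le b\beta_c$, part (i) and transport remove the spikes from $\mathbb E\Phi(bW+h\sum_js(y^j))$ one at a time, each at cost $o(N)$. By (3), this proves the claim for even $p$. For odd $p$, sum over the $2^k$ choices of signs $\pm y^j$ and use concentration. ∎

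The next proof adapts the spectral approach to disorder chaos (Chatterjee, 2014).

**Lemma A.2.** *For $v\ge0$ and $\lambda>0$, $\mathbb E\Psi_\lambda(vW)\le N\psi_\lambda(v)+o(N)$ and $\operatorname{Var}\Psi_\lambda(vW)=O(N^2/P)$.*

*Proof.* The variance bound follows from the Poincaré inequality. Let $\phi_N(b)=N^{-1}\mathbb E\Phi(bW)$, and choose $b\in[0,v/\lambda]$ with $v=\phi_N'(b)+\lambda b$.

Expand $F(W)=\tau(\mu_{bW})=\sum_kF_k$ by Hermite degree. Gauge and permutation symmetry show that $F_0=0$ and that $F_1$ is a multiple of $W$. Since $\mathbb E[F\cdot W]=N\phi_N'(b)$, we have $F_1=\phi_N'(b)W$. For every $k$,
$$\mathbb E\|F_k\|^2=\frac{(b^2N/P)^k}{k!}\,\|\mathbb E\,\mathcal C_{k+1}\|^2,$$
where $\mathcal C_n$ is the $n$-th cumulant tensor of $\chi$ under $\mu_{bW}$.

The tensor $\mathcal C_n$ is a combination of the tensors $\bigotimes_{A\in\pi}\mu_{bW}(\chi^{\otimes A})$ over partitions $\pi$ of $\{1,\dots,n\}$. The absolute values of the coefficients sum to at most $n^n$. For each partition,
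$$\Big\|\mathbb E\bigotimes_{A\in\pi}\mu_{bW}(\chi^{\otimes A})\Big\|^2=\mathbb E\prod_{A\in\pi}K(x^A,x'^A)^{|A|}\le(n^pP)^{n/2}.$$
Here the $x^A$ and the $x'^A$ are drawn using independent copies of $W$. By gauge symmetry each pair $(x^A,x'^A)$ has law $u\otimes u$, so the bound follows from Hölder's and Bonami's inequalities. Consequently
$$\sum_{2\le k\le\log^2N}\mathbb E\|F_k\|^2\le\sqrt P\sum_{k\ge2}\Big(\frac{N\log^CN}{\sqrt P}\Big)^k=o(N).$$

Fix $r\in(0,1)$ and let $\nu=\mathbb E_{W'}\,\mu_{b(rW+\sqrt{1-r^2}W')}$. Then $\tau(\nu)=\sum_kr^kF_k$. Degrees above $\log^2N$ contribute at most $r^{2\log^2N}P=o(1)$ to its mean squared norm. Thus
$$\mathbb E\|\tau(\nu)-r\phi_N'(b)W\|^2=o(N).$$
By convexity, $\mathbb ED(\nu)\le N(b\phi_N'(b)-\phi_N(b))$. Inserting $\nu$ in (2) gives
$$N^{-1}\mathbb E\Psi_\lambda(vW)\le vb-\phi_N(b)-\lambda b^2/2+C(1-r)+o(1).$$
Use the locally uniform convergence $\phi_N\to\phi$, then let $r\to1$. ∎

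## B. Properties of the data distribution

Let $\Sigma^*$ be the covariance of $\chi$ under $\mu^*$.

**Lemma B.1.** *We have $\mathrm{KL}(\mathbb P_\beta\|\mathbb Q)\to0$. There is an event $\mathcal G$, determined by $J^*$ and of probability tending to one, on which*
$$\|J^*\|^2=\beta^2N+o(N),\quad\|\tau^*-J^*\|^2=o(N),\quad\|\Sigma^*-I\|_F^2=o(P),\quad\Phi(J^*)\ge\tfrac{N\beta^2}2-1.\tag{6}$$
*On $\mathcal G$, every $f=A\cdot(\chi-\tau^*)$ with $\|A\|\le\sqrt P/M$ satisfies*
$$\|f\|_{L^q(\mu^*)}\le\frac{Cq^{3/2}}{\sqrt N}\quad(q\ge\log N),\qquad\mu^*(|f|>v)\le e^{-c_0(Nv^2)^{1/3}}\quad(v\ge N^{-1/3}).\tag{7}$$

*Proof.* The tail bound follows from the moment bound by Markov's inequality. For $\beta=0$, (6) is immediate. The moment bound then follows from Bonami's inequality if $q\le N$, and from $|f|\le CN$ otherwise.

Assume now that $\beta>0$ and $p\ge4$. Steps 1–3 work under $\mathbb P_\beta$, with $J=\beta Y$.

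*Step 1: large overlaps.* With $h=\beta\beta_c>\beta^2$,
$$\mu_J(|R(x,y)|>\delta)\le\exp\big(G_1(\beta,h)-\Phi(J)-N(h-\beta^2)\delta^p+O(1)\big).$$
We have $\mathbb E\Phi(J)\ge N\beta^2/2$. By Lemma A.1 and concentration, the left side has mean at most $e^{-c_1N}$ for some $c_1=c_1(\delta)>0$. Since $y$ is itself a posterior draw,
$$\mathbb E\langle\mathbf 1_{|R|>\delta}\rangle\le e^{-c_1N}.$$

*Step 2: small overlaps.* Put $\omega=e^{N\beta^2K/P}\mathbf 1_{|R|\le\delta}$. For small $\delta$, (3) shows that $\omega$ is bounded in $L^4(u\otimes u)$ and tends to $1$ in probability. Let $F=1+\varepsilon(K^2/P-1)$. By Cauchy–Schwarz, (4) and $\mathbb E_{u\otimes u}K^2=P$,
$$\mathbb E\langle F\mathbf 1_{|R|\le\delta}\rangle=\mathbb E_{\mathbb Q}[Z\langle F\mathbf 1_{|R|\le\delta}\rangle]\le(\mathbb E_{u\otimes u}F^2\omega)^{1/2}\le1+C\varepsilon^2+o(1).$$
Combining this with Step 1 and letting $\varepsilon\downarrow0$ gives $\mathbb E\langle K^2\rangle\le(1+o(1))P$.

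*Step 3: first and second moments.* The matrix $S=\mu_J(\chi\chi^\top)$ has trace $P$ and $\|S\|_F^2=\langle K^2\rangle$. Hence $\mathbb E\|S-I\|_F^2=o(P)$.

By Jensen's inequality, $\mathbb E\|S\|_F^2$ increases with the signal strength. It also dominates $\mathbb E\|\Gamma\|_F^2$. Integrating the channel identities up to $r=\beta^2N/P$ gives
$$\mathbb E\|\tau(\mu_J)\|^2\le(1+o(1))\beta^2N,\qquad\mathrm{KL}(\mathbb P_\beta\|\mathbb Q)=O(N^2/P).$$
Moreover $\mathbb E[\tau(\mu_J)\cdot J]=\mathbb E[\chi(y)\cdot J]=\beta^2N$ and $\mathbb E\|J\|^2=\beta^2N+o(N)$. Therefore $\mathbb E\|\tau(\mu_J)-J\|^2=o(N)$.

By Pinsker's inequality, these estimates hold in probability under $\mathbb Q$, and $Z\to1$. Since $\|\tau^*\tau^{*\top}\|_F^2=O(N^2)=o(P)$, we obtain (6). We may also require $\langle\mathbf 1_{|R|>\delta}\rangle\le e^{-c_1N/2}$ on $\mathcal G$.

*Step 4: higher moments.* Let $F_z=\prod_i(1+zx_ix_i')$, with $0<z\le z_0=\min(\delta,c_1/2)$. Then
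$$\langle F_z\rangle=\sum_{U\subseteq[N]}z^{|U|}\hat\mu(U)^2,\qquad\hat\mu(U)=\mu^*\Big(\prod_{i\in U}x_i\Big).$$
Overlaps above $\delta$ contribute at most $1$, because $F_z\le e^{zN}$.

Under the density $F_z$, the overlap is an average of independent signs of mean $z$. For $|R|\le\delta$,
$$|R|^p\le2^p\big(z^p+(2\delta)^{p-2}(R-z)^2\big).$$
Hence $\mathbb E_{u\otimes u}F_z\omega\le Ce^{CNz^p}$ when $\delta$ is small. Take $z=(q/N)^{1/p}$, and apply (4), Markov's inequality and a union bound. With probability tending to one, all even $q\le z_0^pN$ satisfy
$$\sum_{|U|\le pq}\hat\mu(U)^2\le N^2(CN/q)^q.$$
The function $(A\cdot\chi)^q$ has degree at most $pq$. Parseval's identity, Cauchy–Schwarz and Bonami's inequality now give, for $q\ge\log N$,
$$\|A\cdot\chi\|_{L^q(\mu^*)}\le C\sqrt{N/q}\;q^{p/2}\|A\|\le CN^{-1/2}q^{3/2}(q/N)^{(p-4)/2}.$$
This proves (7) in that range. For larger $q$, use $|f|\le CN$. ∎

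From now on we work on $\mathcal G$ and write $\mathbb E_*$ for expectation given $J^*$. We put $\eta=N^{-1/4}$ and call a quantity *negligible* if it is $O(e^{-N^{1/7}})$.

We record two consequences of the lemma. In $\|\hat\tau-\tau^*\|^2$, the diagonal terms sum to $(1+o(1))P/M$. The other terms are centered, with total variance $O(P/M^2)$. Since $\|\Sigma^*\|_{\rm op}=o(M)$, we obtain
$$\|\hat\tau\|^2=a^2N+o_P(N),\qquad\hat\tau\cdot J^*=\beta^2N+o_P(N).\tag{8}$$
Next apply (7) with $A=\chi(x)/M$. For every $x$, outside a set of $y$ of negligible $\mu^*$-measure,
$$|K(x,y)|\le CM,\qquad|R(x,y)|\le CN^{-1/p}.\tag{9}$$
In particular, (9) holds for all pairs of distinct samples with probability tending to one.

## C. Upper bound on the likelihood

For $L\le M$, define the hybrid statistic
$$T_L=\tau^*+\frac1M\sum_{n\le L}(\chi(x^n)-\tau^*)+\sqrt{\gamma(1-L/M)}\;W'.$$
Thus $T_M=\hat\tau$. The following one-sided version of Lindeberg's method is close in spirit to the channel comparisons of Polyanskiy & Wu (2020).

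**Lemma C.1.** *Fix $\theta\ge0$ and $\lambda>0$. For $L\le L'$,*
$$\mathbb E_*\Psi_\lambda(\theta T_{L'})\le\mathbb E_*\Psi_\lambda(\theta T_L)+o(N).$$
*Moreover $\operatorname{Var}_*\Psi_\lambda(\theta\hat\tau)=o(N)$.*

*Proof.* Let $\zeta=\theta(\chi(y)-\tau^*)/M$ with $y\sim\mu^*$. Let $\zeta^G$ be a centered Gaussian vector with the same covariance. Both have mean squared norm $O(N/M)$. We first show, uniformly in $T$, that
$$\mathbb E\Psi_\lambda(T+\zeta)\le\mathbb E\Psi_\lambda(T+\zeta^G)+o(N/M).\tag{10}$$
Let $J$ and $\nu=\mu_J$ be optimal at $T$. Put $\Sigma=\operatorname{Cov}_\nu\chi$, $S=(\lambda I+\Sigma)^{-1}$ and
$$f(x)=S\zeta\cdot(\chi(x)-\tau(\nu)).$$
For each $x$, this is a polynomial in $y$ to which (7) applies, up to a constant factor. Uniformly in $x$, its variance is therefore $o(1)$, and it exceeds $\eta$ in absolute value with negligible probability.

For the Gaussian increment, use $J+S\zeta^G$ in the maximum in (2). The corresponding function $f^G$ satisfies
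$$\mathbb E\log\nu(e^{f^G})\le\nu(\mathbb Ee^{f^G})-1=(\tfrac12+o(1))\,\mathbb E[S\zeta\cdot\Sigma S\zeta].$$
It follows that
$$\mathbb E\Psi_\lambda(T+\zeta^G)\ge\Psi_\lambda(T)+\tfrac12\mathbb E[\zeta\cdot S\zeta]-o(N/M).$$

For the sample increment, use $\nu'=(1+\bar f)\nu$ in the minimum in (2), where $\bar f$ is $f\mathbf 1_{|f|\le\eta}$ centered under $\nu$. Then $\tau(\nu')=\tau(\nu)+\Sigma S\zeta+e$, with $\mathbb E\|e\|^2$ negligible. We have
$$D(\nu')=D(\nu)+J\cdot(\Sigma S\zeta+e)+\mathrm{KL}(\nu'\|\nu),$$
$$\mathrm{KL}(\nu'\|\nu)\le(\tfrac12+C\eta)\,S\zeta\cdot\Sigma S\zeta,\qquad T+\zeta-\tau(\nu')=\lambda J+\lambda S\zeta-e.$$
When these are inserted in (2), the terms $J\cdot e$ cancel, leaving
$$\Psi_\lambda(T+\zeta)\le\Psi_\lambda(T)+J\cdot\zeta+\tfrac12\zeta\cdot S\zeta+C\big(\eta\|\zeta\|^2+\|\zeta\|\|e\|+\|e\|^2\big).$$
Taking expectations proves (10).

Apply (10) successively to the samples $L<n\le L'$. Since $\|\Sigma^{*1/2}-I\|_F^2=o(P)$, the resulting Gaussian sum can be coupled to the required isotropic one with mean squared error $o(N)$. The bound $\|\nabla\Psi_\lambda(T)\|\le\|T\|/\lambda$ then gives the first claim.

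For the variance, let $T=\theta\hat\tau-\zeta$ be the statistic with one centered sample removed. Then
$$\Psi_\lambda(T+\zeta)-\Psi_\lambda(T)=\nabla\Psi_\lambda(T)\cdot\zeta+O(N/M),$$
with $T$ independent of $\zeta$. Efron–Stein bounds the variance by $C(N\|\Sigma^*\|_{\rm op}+N^2)/M=o(N)$. ∎

**Proof of Proposition 4.** (i) By (6), $T_0$ is within $o(\sqrt N)$ of $J^*+\sqrt\gamma W'$, which has the law of $aW$. Lemmas A.2 and C.1 give, for every $L$,
$$\mathbb E_*\Psi_\lambda(vT_L/a)\le N\psi_\lambda(v)+o_P(N).\tag{11}$$
Take $L=M$ and use the variance bound.

(ii) Put $b=b_\lambda$ and $v=\phi'(b)=a-\lambda b$. Choose $\varepsilon>0$ so small that
$$\iota':=\iota\Big(\sqrt{\beta^2+\gamma/(1-\varepsilon)}\Big)<ab-\phi(b).$$
Let $L=\lceil\varepsilon M\rceil$ and $T=T_L$. We mix two trial laws in (2).

The first, $\nu_0$, is the minimizer for $\Psi_{\lambda'}(vT/a)$, with $\lambda'$ small. Since $\psi_{\lambda'}(v)\le vb-\phi(b)$, (11) gives
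$$\mathbb E_*D(\nu_0)\le N(vb-\phi(b))+o_P(N),\qquad\mathbb E_*\|\tau(\nu_0)-vT/a\|^2\le C\lambda'N+o_P(N).$$

The second, $\nu_1$, is the conditional law of $x^1$ given $(J^*,T)$. By exchangeability, $\tau(\nu_1)$ is the conditional mean of $L^{-1}\sum_{n\le L}\chi(x^n)$. Hence
$$\mathbb E_*\|\tau(\nu_1)\|^2\le\|\tau^*\|^2+P/L\le CN,\qquad\mathbb E_*[\tau(\nu_1)\cdot T]=\mathbb E_*[\chi(x^1)\cdot T]=a^2N+o(N).$$

To bound $\mathbb E_*D(\nu_1)$, also reveal $x^2,\dots,x^L$. By convexity this can only increase it. The resulting law $\nu_2$ is the posterior of $x^1$ given $J^*$ and $\chi(x^1)/M+\sqrt{\gamma(1-L/M)}W'$.

Suppose first that $J^*=\beta Y$ with $Y\sim\mathbb P_\beta$. These are then two independent Gaussian observations of a uniform spike, and their squared strengths sum to $\beta^2+\gamma/(1-\varepsilon)+o(1)$. So $\log(\nu_2(x^1)/u(x^1))$ has mean at most $N\iota'+o(N)$. Its variance is $O(N)$, by Gaussian concentration and gauge symmetry. Its conditional mean given $J^*$ is $\mathbb E_*D(\nu_2)$. Since $\mathrm{KL}(\mathbb P_\beta\|\mathbb Q)\to0$, under the actual law of $J^*$ we also have
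$$\mathbb E_*D(\nu_1)\le N\iota'+o_P(N).$$

Insert $(1-w)\nu_0+w\nu_1$ in (2). Use convexity of $D$ and $\mathbb E_*\|T\|^2=a^2N+o(N)$, and expand the square:
$$N^{-1}\mathbb E_*\Psi_\lambda(T)\le\psi_\lambda(a)-w\big(ab-\phi(b)-\iota'\big)+Cw^2+C\sqrt{\lambda'}+o_P(1).$$
Choose $w$ small and then $\lambda'$ small. Lemma C.1 transfers the strict bound to $\Psi_\lambda(\hat\tau)$. ∎

## D. Free energy of the Hebbian couplings

We prove Proposition 5. Step 3 uses Lindeberg's method, as in Carmona & Hu (2006), after isolating the samples that have macroscopic overlap. Put $\theta=b/a$.

*Step 1: removing directions of large variance.* Let $\Pi$ project onto the eigenvectors of $\Sigma^*$ with eigenvalue above $1+\varepsilon_N$. If $\varepsilon_N\to0$ slowly enough, then
$$\operatorname{Tr}\Pi\Sigma^*\le2\varepsilon_N^{-2}\|\Sigma^*-I\|_F^2=o(P).$$
So there is a set $\Omega$ with $\mu^*(\Omega)\to1$ on which $\|\Pi(\chi-\tau^*)\|^2=o(P)$.

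Let $\tilde\chi$ be $\mathbf 1_\Omega(I-\Pi)(\chi-\tau^*)$ minus its mean. That mean has norm at most $2$, and $\operatorname{Cov}\tilde\chi\preceq(1+\varepsilon_N)I$. Also $\mathbb E_*\|\tilde\chi-(\chi-\tau^*)\|^2=o(P)$. Therefore
$$\tilde\tau:=J^*+\frac1M\sum_n\tilde\chi(x^n)\qquad\text{satisfies}\qquad\|\tilde\tau-\hat\tau\|=o_P(\sqrt N).\tag{12}$$
Put $g_x(y)=\theta\,\tilde\chi(y)\cdot\chi(x)/M$. Uniformly in $x$, it is centered, has variance $O(N/M)$, and satisfies the tail bound in (7) for $v\ge\eta$, with a different constant. For all $x$ and $y$,
$$|g_x(y)|\le\theta\gamma N|R(x,y)|^p+o(N).\tag{13}$$

*Step 2: isolating large overlaps.* Let $A(x)=\{n:|R(x,x^n)|>\delta\}$ and $k_0=\lceil2/\delta^2\rceil$. Suppose (9) holds for all pairs of samples. Then the overlap matrix of any $k_0$ samples has norm $1+o(1)$, so their squared overlaps with $x$ sum to at most $1+o(1)$. Hence $|A(x)|<k_0$ for every $x$.

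For $\varepsilon\ge0$ define
$$Z_A=\mathbb E_{x\sim u}\Big[\mathbf 1_{A(x)=A}\exp\Big(\theta\tilde\tau\cdot\chi(x)+N\varepsilon\sum_{n\in A}|R(x,x^n)|^p\Big)\Big].$$
We claim that, for each $k<k_0$,
$$\max_{|A|=k}\log Z_A\le\mathbb EG_k(b,ab+\varepsilon)+o_P(N).\tag{14}$$
To bound $Z_A$, use (13) for the samples in $A$. For the other samples, replace $g_x$ by $g_x^\delta=g_x\mathbf 1_{|R|\le\delta}$. Then drop the indicator of $A(x)=A$.

*Step 3: replacing the other samples.* If $\delta$ is small, (13) gives $|g_x^\delta|\le\delta'N$ with $\delta'$ as small as we like. On that range the tail exponent $c_0(Nv^2)^{1/3}$ exceeds $2v$. Consequently
$$\mathbb E_*\big[e^{|g_x^\delta|}\mathbf 1_{|g_x^\delta|>\eta}\big]$$
is negligible. By (7) and (9), so is the mean squared difference between $g_x$ and $g_x^\delta\mathbf 1_{|g_x^\delta|\le\eta}$.

Fix $\vartheta\in(0,1)$. For every law $\pi$ of $x$, Taylor expansion now gives
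$$\mathbb E_*\,\pi(e^{g^\delta})^\vartheta\le1+\frac\vartheta2\mathbb E_*\pi(g^2)-\frac{\vartheta(1-\vartheta)}2\mathbb E_*\pi(g)^2+O(\eta N/M).$$
A Gaussian field with the covariance of $g$ satisfies the same expansion as an equality, with error $O((N/M)^{3/2})$.

Condition on $J^*$ and on the samples in $A$, and replace the other samples one at a time by such fields. This costs a total factor $e^{o(N)}$ in the $\vartheta$-th moment of the partition function. The $\vartheta$-th power of a partition function is convex in the energies, so adding independent Gaussian noise increases its mean. We may therefore take the total Gaussian field to be $\theta\sqrt{\gamma+o(1)}\,W'\cdot\chi$.

*Step 4: averaging over the true couplings.* Call the samples in $A$ $y^1,\dots,y^k$. Relative to independent Gaussian and uniform variables, $(J^*,y^1,\dots,y^k)$ has density $\prod_je^{J^*\cdot\chi(y^j)-\Phi(J^*)}$. Under (6) and (9), this is at most a constant times the density of the model in which the $y^j$ are independent and uniform and
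$$J^*=\beta W+\beta^2\sum_js(y^j).$$
In that model the Gaussian fields add up to strength $\theta a+o(1)=b+o(1)$. Each spike has total strength at most $\theta(\beta^2+\gamma)+\varepsilon=ab+\varepsilon$.

By (5), the expectation of $Z_A^\vartheta$, restricted to $\mathcal G$ and (9), is at most
$$\exp\big(\vartheta\,\mathbb EG_k(b,ab+\varepsilon)+C\vartheta^2N+o(N)\big).$$
There are only polynomially many sets $A$. Markov's inequality, a union bound and $\vartheta\downarrow0$ prove (14).

*Step 5: conclusion.* We show that
$$\log\mathbb E_{x\sim u}\exp\big(\theta\tilde\tau\cdot\chi(x)+\sigma N\mathbf 1_{A(x)\ne\emptyset}\big)\le N\phi(b)+o_P(N)\tag{15}$$
for suitable $\sigma$. In general $\mathbb EG_k(b,ab)\le N(\phi(b)+abk)+o(N)$. Summing (14) over $A$, with $\varepsilon=0$, gives (15) with $\sigma=-aBk_0$. If $b$ is quiet, Lemma A.1(ii) applies to $h=ab+\varepsilon$ for some $\varepsilon>0$. Then (15) holds with $\sigma=\varepsilon\delta^p$, and hence also with $\sigma=0$.

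For fixed $\sigma$, the left side of (15) is convex in $b$, so a finite grid makes the bound uniform in $b$. The Gibbs inequality and (12) now give
$$\Delta_b(\nu)\le-\sigma N\mathcal M_\delta(\nu)+o_P(N).$$
This proves both parts of Proposition 5. ∎

## E. Proofs of the main results

The gradient norm does not increase along a concave gradient flow. Hence $\|\tau(\mu_{J(t)})\|\le2\|\hat\tau\|$ and $\|J(t)\|\le t\|\hat\tau\|$. Likewise $\|J_\lambda\|\le\|\hat\tau\|/\lambda$ and $\|\tau(\mu_{J_\lambda})\|\le2\|\hat\tau\|$. Proposition 5 therefore applies to the trained models. It suffices to consider small $\delta$, since $\mathcal M_\delta$ decreases with $\delta$.

For all $J$ and $b$,
$$\Phi(J)=N\phi(b)+\Delta_b(\mu_J)+(J-H_b)\cdot\tau(\mu_J).\tag{16}$$
Apply Proposition 4(i) with $v=\phi'(b)$, use $\psi_\lambda(v)\le vb-\phi(b)$, and let $\lambda\downarrow0$. This gives
$$\Phi(J)\ge N\phi(b)+\frac{\phi'(b)}a\,\hat\tau\cdot(J-H_b)-o_P(N).\tag{17}$$
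The bound is uniform over $\|J\|\le B\sqrt N$ and, by a finite grid, over $b\in[0,B]$.

**Regularized training.** Let $J=J_\lambda$ and $b=b_\lambda$. Using (2), (8) and $\hat\tau-\tau(\mu_J)=\lambda J$, we find
$$\Psi_\lambda(\hat\tau)=N\psi_\lambda(a)+\frac\lambda2\|J-H_b\|^2-\Delta_b(\mu_J)+o_P(N).\tag{18}$$
Under the hypotheses of Theorem 1, $ca$ is quiet, and so $b=ca$. Propositions 4(i) and 5(ii) force
$$\|J-c\hat\tau\|^2=o_P(N),\qquad\Delta_b(\mu_J)=o_P(N),\qquad\mathcal M_\delta(\mu_J)=o_P(1).\tag{19}$$
Then (16) gives $\Phi(J)/N\to c^2a^2/2$. The three learning curves follow from (6) and (8).

For Theorem 2, Lemma A.1 gives $\iota(a)<a^2/2$, so (1) holds for $c$ near $1$. Since $\phi'(b)\le b$, we have $b_\lambda\ge ca$. The function $ab-\phi(b)$ increases on $[0,b_\lambda]$, so (1) implies
$$ab_\lambda-\phi(b_\lambda)\ge ca^2-c^2a^2/2>\iota(a).$$
Proposition 4(ii) and (18) give $\Delta_b(\mu_J)\ge\varepsilon_0N-o_P(N)$. Proposition 5(i) then gives $\mathcal M_\delta(\mu_J)\ge\varepsilon_0/C-o_P(1)$.

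**Gradient flow.** Let $b(s)$ solve $\dot b=a-\phi'(b)$ with $b(0)=0$. Since $\dot b\ge a-b$, it reaches $b_1=ca$ at some time $t_1\le t$. Write $\mu_s=\mu_{J(s)}$ and $d(s)=J(s)-H_{b(s)}$. By (16) and (17), uniformly on $[0,t_1]$,
$$\frac12\frac d{ds}\|d(s)\|^2=\Big(\frac{\phi'(b(s))}a\hat\tau-\tau(\mu_s)\Big)\cdot d(s)\le\Delta_{b(s)}(\mu_s)+o_P(N).\tag{20}$$

Under the hypotheses of Theorem 1, $b_1$ is quiet, $b(s)=a(1-e^{-s})$ and $t_1=t$. Proposition 5(ii) and (20) give $\|d(t)\|^2=o_P(N)$. Then (16) and (17) give $\Delta_{b_1}(\mu_t)\ge-o_P(N)$. A second use of Proposition 5(ii) yields (19), and Theorem 1 follows as before.

Now assume (1), and set $\lambda=(a-\phi'(b_1))/b_1>0$. Then $b_\lambda=b_1$, so Proposition 4(ii) supplies some $\varepsilon_0>0$. On a fixed interval of times ending at $t_1$,
$$ab(s)-\phi(b(s))-\lambda b(s)^2/2\ge\psi_\lambda(a)-\varepsilon_0/2.$$
Inserting $J(s)$ in the maximum in (2) and using (16) gives, on that interval,
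$$\varepsilon_0N/2\le\Delta_{b(s)}(\mu_s)+C\sqrt N\,\|d(s)\|+o_P(N).$$
Let $m=\int_0^t\mathcal M_\delta(\mu_s)\,ds$. By (20) and Proposition 5(i), $\|d(s)\|^2\le CNm+o_P(N)$. Integrating the last display over the interval gives
$$\varepsilon_0\le C(m+\sqrt m)+o_P(1).$$
Thus $m$ is bounded away from zero with probability tending to one. This proves Theorem 2. ∎

**Proof of Corollary 3.** By (8), $\hat t\to\log(a^2/\gamma)=t^*$. The bound $\|\dot J\|\le\|\hat\tau\|$ gives $\|J(\hat t)-J(t^*)\|=o_P(\sqrt N)$. At $t^*$ we have $ca^2=\beta^2$, so Theorem 1 applies and gives the stated error.

For a prior $\mathcal N(0,\sigma^2I_P)$ and Fisher information matrix $\mathcal I$, the van Trees inequality (Gill & Levit, 1995) states that every estimator satisfies
$$\mathbb E\|\hat J-J^*\|^2\ge\frac{P^2}{\mathbb E\operatorname{Tr}\mathcal I+P/\sigma^2}.$$
Here $\sigma^2=\beta^2N/P$ and $\operatorname{Tr}\mathcal I=M\operatorname{Tr}\Sigma^*\le MP$. Hence $\mathbb E\,\mathcal E_J\ge(MN/P+\beta^{-2})^{-1}$, which tends to $\beta^2/(1+\rho\beta^2)$. ∎
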